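# A fourth-root law for streaming trace estimation with adaptively chosen updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström++ algorithm of Persson, Cortinovis and Kressner estimates the trace of a symmetric positive semidefinite $n\times n$ matrix $A$ from one sketch $AS$ with $m$ columns, which can be kept up to date when $A$ changes. We study how far this extends, in exact arithmetic, when each change may depend on the estimates returned so far. Suppose that $T$ successive estimates must all have relative error at most $\varepsilon\le 1/4$ with probability $2/3$, where $T$ exceeds an absolute constant and $n\ge 2m$. We prove that every memoryless estimator needs $m\ge cT^{1/4}/\varepsilon$, whatever the distribution of $S$. A memoryless variant of Nyström++ succeeds with $m=O(\varepsilon^{-1}T^{1/4}(1+\varepsilon^2\log T)^{1/4})$. The two bounds agree up to a constant when $\varepsilon\le(\log T)^{-1/2}$, and up to a factor $O((\log T)^{1/4})$ otherwise. The standard technique based on differential privacy uses about $\sqrt T/\varepsilon$ columns. Estimators with unlimited memory still need $m\ge cT^{1/4}/\sqrt\varepsilon$. For $\varepsilon\le1/8$ and matrices of unrestricted scale, this remains true when new vectors may be chosen for every update.

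## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be a symmetric positive semidefinite (SPSD) matrix that is available only through matrix-vector products. Hutch++ [17] approximates $\operatorname{tr}(A)$ to relative error $\varepsilon$ with $O(\varepsilon^{-1})$ such products. Nyström++ [19] reaches the same rate in a single pass. It draws a standard Gaussian matrix $S=[\Omega\ \ \Phi]$, whose two blocks have $k=m/2$ columns each, and returns

$$\operatorname{tr}^{\mathsf{n++}}_m(A)=\operatorname{tr}(\widehat A)+\frac1k\operatorname{tr}\big(\Phi^T(A-\widehat A)\Phi\big),\qquad \widehat A=A\Omega(\Omega^TA\Omega)^\dagger\Omega^TA. \tag{1}$$

The estimate depends on $A$ only through $AS$. When $A$ is replaced by $A+E$, it suffices to add $ES$ to the sketch. This suitability for streaming is one of the motivations in [19].

By [19, Theorem 3.4] and a union bound,

$$m=O\big(\varepsilon^{-1}\sqrt{\log(T/\delta)}+\log(T/\delta)\big)$$

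columns serve $T$ matrices with failure probability $\delta$, provided that the matrices are independent of $S$. This assumption fails when the estimates influence the updates, as they do inside an optimization or control loop.

We therefore consider the following model, which is standard for streaming algorithms [5, 24]. A matrix $S\in\mathbb R^{n\times m}$ is drawn once and kept hidden. In round $t=1,\dots,T$, an *adversary* chooses an SPSD matrix $A_t$, using the earlier estimates and its own random numbers. The update $A_t-A_{t-1}$ turns the sketch into $A_tS$, and an *estimator* returns a number $a_t$. The round is *accurate* if

$$|a_t-\operatorname{tr}(A_t)|\le\varepsilon\operatorname{tr}(A_t). \tag{2}$$

An estimator is *memoryless* if it applies the same rule in every round to $S$, the current sketch $A_tS$, a seed fixed at the start, and fresh random numbers. The estimator (1) is of this type. An estimator *with memory* may also use $t$, everything it has computed before, and even the full matrices $A_1,\dots,A_{t-1}$. Arithmetic is exact and all rules are measurable.

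A separate sketch for every round solves the problem with about $T/\varepsilon$ columns. The technique of Hassidim et al. [13], a differentially private median of independent copies, reduces this to $\sqrt T/\varepsilon$ up to logarithmic factors. We are not aware of a better earlier bound.

### 1.1 Contributions

We show that the correct exponent of $T$ is $1/4$. The lower bounds below hold for every distribution of $S$, and the upper bound holds for every $n$. The table lists numbers of rounds for a fixed failure probability.

| Estimator | Assumptions | Result |
|---|---|---|
| Nyström++ | $n\ge13m$, $m$ large | fails within $52m+2$ rounds (Proposition 2.1) |
| Any estimator with memory | $n\ge2m$, $\varepsilon\le\frac14$ | fails within $O(1+\varepsilon^2m^4)$ rounds (Theorem 2.2) |
| Any memoryless estimator | $n\ge2m$, $\varepsilon\le\frac14$ | fails within $O(1+\varepsilon^4m^4)$ rounds (Theorem 2.4) |
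| Any single-pass algorithm with $m$ products per update | $n\ge2m$, $\varepsilon\le\frac18$, unrestricted scale | fails within $O(1+\varepsilon^2m^4)$ rounds (Corollary 2.5) |
| R-Nyström++ (memoryless) | $\varepsilon<1$ | survives $T$ rounds if $T(1+\varepsilon^2\log T)\le c\,\varepsilon^4m^4$ (Theorem 3.5) |

The closest earlier lower bounds concern linear sketches for the Euclidean norm of a vector. Hardt and Woodruff [12] broke every such sketch with polynomially many queries. Attacks whose length is quadratic in the number of measurements are the subject of Ahmadian, Cohen and Stemmer [1] and of Cohen and Stemmer [6]. The sketch of a $2m\times2m$ matrix contains of order $m^2$ measurements, so Theorem 2.2 is the counterpart of this quadratic barrier for the trace of SPSD matrices. Like fingerprinting arguments [22], its proof correlates the answers with noise planted in the queries. Theorem 2.4 uses a different attack to obtain the optimal dependence on $\varepsilon$.

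The matching upper bound is less expected. Adding noise to the answers is the classical defense in adaptive data analysis [4, 20], and it supports about $m^2$ queries with $m$ independent samples. Although $S$ has only $m$ independent columns, our variant of Nyström++ is as robust as if it had $m^2$ samples. The reason is that its gradient with respect to $S$ has *spectral* norm $O(m^{-3/2})$. We turn this into a coupling between $S$ and a Gaussian matrix that is independent of all answers.

Two other lines of work treat sequences of matrices. Dynamic trace estimation [8, 23] permits new products with the current matrix. Parameter-dependent trace estimation [16] reuses random vectors for a family of matrices that is fixed in advance.

**Remark.** In [19], an algorithm is called adaptive if it adapts to an error tolerance. Here it is the updates that are adaptive.

### 1.2 Notation

The spectral, Frobenius, nuclear and Schatten-$p$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{(p)}$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The letters $c,C$ stand for positive absolute constants that may change between occurrences. We use Gaussian concentration in the following form: an $L$-Lipschitz function of a standard Gaussian matrix exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$.

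## 2 Lower bounds

All matrices in this section are supported on a leading principal block. We identify them with this block, and $S$ with its corresponding rows.

### 2.1 An example for Nyström++

Standard norm estimators are known to fail after linearly many adaptive queries [5]. The same happens to (1).

**Proposition 2.1.** *Let $n\ge13m$. There is an adversary that, with probability at least $1-3e^{-cm}$, produces in round $52m+2$ a nonzero SPSD matrix $A$ with $\operatorname{tr}^{\mathsf{n++}}_m(A)\ge8\operatorname{tr}(A)$.*

*Proof.* Use a block of size $N=26k$. Let $Q\in\mathbb R^{N\times25k}$ be an orthonormal basis of $\ker\Omega^T$, and put $\Pi=QQ^T$ and $H=\Pi(\Phi\Phi^T/k-I)\Pi$. For positive definite $A$ we have $A-\widehat A=Q(Q^TA^{-1}Q)^{-1}Q^T$. For $A=(I+yy^T)^{-1}$, the error of (1) is therefore

$$e(y)=\operatorname{tr}(H)-\frac{y^THy}{1+y^T\Pi y}.$$

The adversary observes this error. With $d_j=e(0)-e(\sqrt j\,y)$, either $d_1=0$ and $y^THy=0$, or $1/d_1-1/d_2=1/(2y^THy)$. Taking $y=e_1\pm e_i$ for $i=1,\dots,N$ thus reveals $v=He_1$ in $4N+1$ rounds. The last matrix is $A=vv^T$. Since $A\Omega=0$, its estimate is $(1+v^THv/v^Tv)\operatorname{tr}(A)$.

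Apart from $0$ and $-1$, the eigenvalues of $H$ are the $k$ numbers $\sigma_i(Q^T\Phi)^2/k-1$. With probability at least $1-e^{-k/8}$, all these singular values exceed $5\sqrt k-\sqrt k-\sqrt k/2$, so the $k$ eigenvalues exceed $11$. The distribution of $H$ is orthogonally invariant. Hence the projection of $e_1$ onto the corresponding invariant subspace has squared norm distributed as $\mathrm{Beta}(k/2,25k/2)$, which exceeds $1/52$ with probability at least $1-2e^{-ck}$. These eigenvalues then contribute an amount $P\ge121/52>2$ to $v^Tv=e_1^TH^2e_1$, and

$$\frac{v^THv}{v^Tv}\ge\frac{11P-1}{P+1}\ge7.\qquad\square$$

### 2.2 Estimators with memory

From now on the block has size $2m$. We condition on $S$ and on the seed, and fix an orthogonal projector $\Pi$ of rank $m$ with $\Pi S=0$. Adding a multiple of $\Pi$ to a matrix changes its trace but not its sketch. The projector appears only in the analysis. We extend the estimator arbitrarily to inputs that are not sketches of SPSD matrices.

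Let $W=(X+X^T)/2$, where $X\in\mathbb R^{2m\times2m}$ is standard Gaussian. Then $W$ is a standard Gaussian vector in the space of symmetric matrices, and

$$\mathbb E\|W\|_F^2\le3m^2,\qquad \mathbb E\|W\|_2\le3\sqrt m,\qquad \mathbb P(\|W\|_2>9\sqrt m)\le e^{-18m}. \tag{3}$$

For bounded $F$ and symmetric $U$, differentiating the Gaussian density gives

$$\mathbb E[F(W)\langle W,U\rangle]=\frac{d}{du}\,\mathbb E F(W+uU)\Big|_{u=0}. \tag{4}$$

If $F$ is Lipschitz along $U$, the right-hand side equals $\mathbb E\,\partial_UF(W)$.

The first attack searches for $\Pi$ by projected stochastic gradient descent over the convex set $\mathcal D=\{D:0\preceq D\preceq I,\ \operatorname{tr}(D)=m\}$.

> **Algorithm 1** (attack on estimators with memory)
>
> Set $b=18\sqrt m$, $w=12\varepsilon bm$, $\alpha=(6mT)^{-1/2}$ and $D_1=I/2$. For $t=1,\dots,T$:
>
> 1. Draw a fresh copy $W_t$ of $W$, and draw $s_t$ uniformly from $[0,8b]$.
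> 2. If $\|W_t\|_2\le b/2$, submit $A_t=bI+W_t+s_tD_t$ and let $\zeta_t$ be $(a_t-\operatorname{tr}A_t)/w$, clipped to $[-1,1]$. Otherwise submit $bI$ and set $\zeta_t=0$.
> 3. Let $D_{t+1}$ be the point of $\mathcal D$ closest to $D_t-\alpha\zeta_tW_t$ in the Frobenius norm.

Every submitted matrix satisfies $\frac b2I\preceq A_t\preceq10bI$ and $\operatorname{tr}(A_t)\le11bm$.

**Theorem 2.2.** *Let $n\ge2m$ and $0<\varepsilon\le1/4$. For every $S$ and every estimator with memory, the expected fraction of accurate rounds in Algorithm 1 is at most*

$$3\varepsilon+0.01+\frac{265\,\varepsilon m^2}{\sqrt T}. \tag{5}$$

*For $0<\delta\le1/2$, repeating Algorithm 1 produces an inaccurate round within $C(1+\varepsilon^2m^4)\log(1/\delta)$ rounds with probability at least $1-\delta$.*

*Proof.* Condition on the past and drop the index $t$. Let $B=bI+W+sD$. Let $a$ and $\bar\zeta$ be the estimate and the clipped error that would result if $B$ were always submitted. Then $F(B)=\mathbb E[\bar\zeta\mid B]$ takes values in $[-1,1]$.

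Put $\Gamma(s)=\mathbb E_WF(bI+W+sD)$. By (4), $\Gamma'(s)=\mathbb E_W[F(B)\langle W,D\rangle]$. Averaging over $s$ gives

$$\mathbb E[\bar\zeta\langle W,D\rangle]=\frac{\Gamma(8b)-\Gamma(0)}{8b}\ge-\frac1{4b}.$$

Replacing $B$ by $B+u\Pi$ leaves the distribution of $a$ unchanged and adds $um$ to the trace. A second application of (4) gives

$$\mathbb E[\bar\zeta\langle W,\Pi\rangle]=-\frac{m}{w}\,\bar p,\qquad \bar p:=\mathbb P(|a-\operatorname{tr}B|<w).$$

Subtracting, we obtain $\bar p\le3\varepsilon+12\varepsilon b\,\mathbb E[\bar\zeta\langle W,D-\Pi\rangle]$.

By (3), the actual round is accurate with probability $p\le\bar p+e^{-18m}$. Since $\|D-\Pi\|_F^2\le2m$, the Cauchy–Schwarz inequality shows that replacing $\bar\zeta$ by $\zeta$ changes the last expectation by at most $\sqrt{2m}\,e^{-9m}$. As $12\varepsilon b\sqrt{2m}\,e^{-9m}+e^{-18m}\le0.01$, we arrive at

$$p\le3\varepsilon+0.01+12\varepsilon b\,\mathbb E[\zeta\langle W,D-\Pi\rangle]. \tag{6}$$

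The remaining step is the usual analysis of online gradient descent [25]. Because $\Pi\in\mathcal D$,

$$\|D_{t+1}-\Pi\|_F^2\le\|D_t-\Pi\|_F^2-2\alpha\zeta_t\langle W_t,D_t-\Pi\rangle+\alpha^2\|W_t\|_F^2.$$

Summing over $t$ and using $\|D_1-\Pi\|_F^2=m/2$ yields

$$\sum_{t=1}^T\mathbb E[\zeta_t\langle W_t,D_t-\Pi\rangle]\le\frac m{4\alpha}+\frac32\alpha m^2T=\sqrt{\tfrac32m^3T}.$$

Together with (6), this proves (5).

For $T=\lceil(7000\varepsilon m^2)^2\rceil$, the bound (5) is at most $4/5$. All rounds of such a run are therefore accurate with probability at most $4/5$. This holds conditionally on any earlier history, so $j$ runs are all accurate with probability at most $(4/5)^j$. $\square$

### 2.3 Memoryless estimators

For a memoryless estimator, the expected error is one fixed function of the submitted matrix. It is small wherever the estimator is accurate, yet it has a definite slope in the direction $\Pi$. The second attack climbs this function, using Gaussian smoothing as in derivative-free optimization [18]. The smoothing variance shrinks by exactly the variance of each step, so the randomness of the steps costs nothing.

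Put $b=6\sqrt m$ and $w=16\varepsilon bm$, and define

$$\chi(X)=\max\{0,1-\|X\|_2/b\},\qquad \phi(u)=\min\{1,\max\{0,\tfrac12+u\}\}.$$

> **Algorithm 2** (attack on memoryless estimators)
>
> Set $M_0=0$ and $\sigma_t=\sqrt{1-t/T}$. For $t=0,\dots,T-1$:
>
> 1. Draw a fresh copy $W_t$ of $W$ and set $X_t=M_t+\sigma_tW_t$.
> 2. If $\chi(X_t)>0$, submit $A_t=bI+X_t$ and set $r_t=\chi(X_t)\,\phi\big((\operatorname{tr}A_t-a_t)/w\big)$. Otherwise submit $bI$ and set $r_t=0$.
> 3. Draw a sign $\zeta_t\in\{-1,1\}$ with mean $r_t$, and set $M_{t+1}=M_t+\zeta_tW_t/\sqrt T$.

Let $h(X)\in[0,1]$ be the expectation of $r_t$ given $X_t=X$. It does not depend on $t$ or on the past, because the estimator is memoryless. Define $h_t(M)=\mathbb E\,h(M+\sigma_tW)$ and $v_t=\mathbb E\,h_t(M_t)$ for $0\le t\le T$. Note that $v_t=\mathbb E\,h(X_t)$ for $t<T$.

Let $U=\Pi/\sqrt m$, so that $\|U\|_F=1$. The distribution of the estimate is constant along $U$, so $h$ is Lipschitz along $U$.

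**Lemma 2.3.** *For $0\le t<T$,*

$$v_{t+1}-v_t\ge\frac{\sigma_t}{\sqrt T}\big(\mathbb E\,\partial_Uh(X_t)\big)^2.$$

*Proof.* Condition on $M_t$ and define

$$H(W)=h(M_t+\sigma_tW),\qquad J(W)=h_{t+1}(M_t+W/\sqrt T).$$

With $\rho=1/(\sigma_t\sqrt T)\in(0,1]$ and an independent copy $W'$ of $W$, we have $J(W)=\mathbb E_{W'}H(\rho W+\sqrt{1-\rho^2}\,W')$. If $H=\sum_jH_j$ is the orthogonal expansion into Hermite polynomials of degree $j$, it follows that $J=\sum_j\rho^jH_j$.

Given $W_t=W$, the sign $\zeta_t$ has mean $H(W)$. Therefore

$$\mathbb E\,h_{t+1}(M_{t+1})=\mathbb E J(W)+\mathbb E\Big[H(W)\,\frac{J(W)-J(-W)}2\Big]=h_t(M_t)+\sum_{j\text{ odd}}\rho^j\,\mathbb E H_j^2.$$

All terms of the sum are nonnegative. By Bessel's inequality and (4),

$$\mathbb E H_1^2\ge\big(\mathbb E[H(W)\langle W,U\rangle]\big)^2=\sigma_t^2\big(\mathbb E\,\partial_Uh(X_t)\big)^2.$$

Averaging over $M_t$ with Jensen's inequality proves the lemma. $\square$

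**Theorem 2.4.** *Let $n\ge2m$, $0<\varepsilon\le1/4$ and $0<\delta\le1/2$. There is an adversary that, for every $S$ and every memoryless estimator, produces an inaccurate round within*

$$C(1+\varepsilon^4m^4)\log(1/\delta)$$

*rounds with probability at least $1-\delta$.*

*Proof.* For $\varepsilon>1/512$ this follows from Theorem 2.2, so assume $\varepsilon\le1/512$. Let $p(X)$ be the probability that the estimate for $bI+X$ is inaccurate, with $p(X)=0$ if $\chi(X)=0$.

If $\chi(X)>0$, then $bI+X$ is positive definite and has trace less than $4bm$. For an accurate estimate, the argument of $\phi$ thus lies in $[-1/4,1/4]$, where $\phi\ge1/4$ and $\phi'=1$. In particular,

$$h\ge\tfrac14\chi(1-p)\ge\tfrac14(\chi-p). \tag{7}$$

Along $U$, the trace grows at rate $\sqrt m$, while $\chi$ changes at rate at most $\|U\|_2/b=1/(6m)$. Put $\beta=\sqrt m/w=1/(96\varepsilon m)$. The product rule and $h\le\chi$ give, almost everywhere,

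$$\partial_Uh\ge\beta\chi(1-p)-\frac1{6m}\ge\beta(h-p-16\varepsilon). \tag{8}$$

Suppose that every round of Algorithm 2 is inaccurate with probability at most $1/20$. By (3) we have $\mathbb E\chi(X_0)\ge1/2$, so (7) gives $v_0\ge9/80$. By Lemma 2.3, $v_t\ge9/80$ for all $t$. Now (8) yields

$$\mathbb E\,\partial_Uh(X_t)\ge\beta\Big(\frac9{80}-\frac1{20}-\frac1{32}\Big)=\frac\beta{32}.$$

Since $\sum_{t<T}\sigma_t\ge2T/3$, summing Lemma 2.3 over $t$ gives

$$1\ge v_T-v_0\ge\frac23\sqrt T\Big(\frac\beta{32}\Big)^2.$$

This is false for $T=\lfloor\frac94(3072\varepsilon m)^4\rfloor+1$. A run of that length therefore contains an inaccurate round with probability greater than $1/20$. Given $S$ and the seed, successive runs are independent, and $\lceil20\log(1/\delta)\rceil$ of them suffice. $\square$

Take $\delta=1/2$ and let $T$ exceed an absolute constant. For $n\ge2m$ and $\varepsilon\le1/4$, success with probability $2/3$ then requires $m\ge cT^{1/4}/\varepsilon$ without memory, and $m\ge cT^{1/4}/\sqrt\varepsilon$ with memory.

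### 2.4 Changing the vectors

A single-pass algorithm need not keep $S$ fixed. It could multiply each update with new vectors, chosen one after another. The next result covers all such algorithms, since it even reveals the updates in full. The traces in its proof decay geometrically with $t$.

**Corollary 2.5.** *Let $n\ge2m$ and $0<\varepsilon\le1/8$. Consider any algorithm that performs $m$ sequentially chosen products with an initial matrix $A_0$ and afterwards receives every update $E_t=A_t-A_{t-1}$ explicitly. There is an adversary, with all $A_t$ SPSD, that produces an inaccurate round within $C(1+\varepsilon^2m^4)$ rounds with probability at least $0.9$.*

*Proof.* Take the adversary of Theorem 2.2 for tolerance $2\varepsilon$ and $\delta=0.05$. Denote its matrices by $B_1,\dots,B_T$, and put $B_0=bI$ with $b=18\sqrt m$. For small $\eta>0$ and independent copies $V_1,\dots,V_T$ of $W$, submit

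$$A_t=\eta^{2t}B_t+\sum_{j>t}\eta^{2j-1}V_j,$$

and pass $\eta^{-2t}a_t$ to that adversary as the estimate for $B_t$.

If $\max_j\|V_j\|_2\le\eta^{-1/2}$, then $\|\eta^{-2t}A_t-B_t\|_2\le2\sqrt\eta$. For small $\eta$, all $A_t$ are then SPSD, and an $\varepsilon$-accurate estimate for $A_t$ gives a $2\varepsilon$-accurate estimate for $B_t$. Otherwise we submit a constant stream instead. This case has probability $o(1)$ as $\eta\to0$, and we may disregard it.

We can assume that the $m$ query vectors are the orthonormal columns of a matrix $S\in\mathbb R^{2m\times m}$. Put $\Pi=I-SS^T$. Consider the modified game in which the algorithm receives

$$\widetilde E_t=\eta^{2t}(B_t-\Pi B_t\Pi)-\eta^{2t-2}B_{t-1}-\eta^{2t-1}V_t$$

instead of $E_t=\widetilde E_t+\eta^{2t}\Pi B_t\Pi$. The matrix $B_t-\Pi B_t\Pi$ is determined by $S$ and $B_tS$. An estimator with memory can therefore simulate the modified game by drawing the $V_j$ itself. By Theorem 2.2, some estimate in that game is not $2\varepsilon$-accurate for $B_t$, with probability at least $0.95$.

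It remains to compare the two games. Condition on the algorithm's random numbers and on $V_1S,\dots,V_TS$. The blocks $\Pi V_j\Pi$ are then independent standard Gaussian symmetric matrices on the range of $\Pi$. This standard fact (see [21]) follows by induction over the queries. Each query is determined by the products already revealed. By orthogonal invariance, it exposes one row and column of each remaining block and leaves the rest independent.

The block $\Pi V_t\Pi$ has no influence before round $t$. Given the history and $B_t$, the matrices $E_t$ and $\widetilde E_t$ are thus Gaussian with the same covariance, and their means are $\eta\|\Pi B_t\Pi\|_F\le10b\sqrt m\,\eta$ standard deviations apart. The joint distributions of all $B_t$ and $a_t$ in the two games consequently have total variation distance at most $10b\sqrt m\,T\eta$. Choosing $\eta$ small completes the proof. $\square$

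## 3 R-Nyström++

We now show that Theorem 2.4 is essentially sharp. The method uses the same sketch as Nyström++ and changes only the way in which the estimate is computed.

### 3.1 Derivation of R-Nyström++

Three modifications are made to (1). First, the pseudoinverse is too sensitive to $\Omega$, so we use the regularized Nyström approximation [2]:

$$\widehat A_\lambda=A\Omega(\Omega^TA\Omega+\lambda I)^{-1}\Omega^TA,\qquad g(\lambda;S)=\operatorname{tr}(\widehat A_\lambda)+\frac1k\operatorname{tr}\big(\Phi^T(A-\widehat A_\lambda)\Phi\big). \tag{9}$$

Second, $\lambda$ should be comparable to the unknown trace. A crude preliminary estimate would itself be too sensitive to $S$, so we solve the equation $g(\lambda;S)=\lambda$. Third, we perturb the solution with bounded noise. For $q\ge2$, let $\psi_q$ be the probability density on $[-1,1]$ proportional to $(1-x^2)^{2q}$.

> **Algorithm 3** (R-Nyström++, a robust variant of Nyström++)
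>
> **Input:** A standard Gaussian matrix $S=[\Omega\ \ \Phi]$, drawn once. The current sketch $AS$. A tolerance $\varepsilon$ and a failure probability $\delta$.
>
> 1. If $AS=0$, set $f_A(S)=0$. Otherwise let $f_A(S)$ be the positive solution $\lambda$ of $g(\lambda;S)=\lambda$.
> 2. Draw a fresh $\xi$ with density $\psi_q$, where $q=\log(4/\delta)$.
> 3. Return $f_A(S)\,e^{\varepsilon\xi/4}$.

After $O(nm^2)$ operations, including an eigendecomposition of $\Omega^TA\Omega$, each evaluation of $g$ costs $O(m)$ operations.

To see that step 1 is well defined, put

$$M=A^{1/2}\Omega\Omega^TA^{1/2},\qquad \Theta=\lambda(\lambda I+M)^{-1},\qquad R=A-\widehat A_\lambda=A^{1/2}\Theta A^{1/2}.$$

Let $(\mu_i,u_i)$ be orthonormal eigenpairs of $M$, and set $\alpha_i=u_i^TAu_i$ and $\beta_i=\|\Phi^TA^{1/2}u_i\|_2^2/k$. Then

$$g(\lambda;S)=\sum_i\frac{\alpha_i\mu_i+\beta_i\lambda}{\lambda+\mu_i},\qquad \partial_\lambda g=\sum_i\frac{(\beta_i-\alpha_i)\mu_i}{(\lambda+\mu_i)^2}\le\frac{\|A^{1/2}\Phi\|_F^2}{4k\lambda}. \tag{10}$$

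If $AS\ne0$, then $g(\lambda;S)/\lambda$ decreases strictly from $\infty$ to $0$. The solution is therefore unique and can be found by bisection. Moreover, $f_{sA}=sf_A$ for $s>0$.

### 3.2 Analysis for a fixed matrix

In this subsection $\operatorname{tr}(A)=1$. Put $K=A(I+kA)^{-1}$, so that $\|K\|_2\le1/k$ and $\operatorname{tr}(K)\le1$. Let $\mathcal G_A$ be the set of all $S=[\Omega\ \ \Phi]$ with the following properties:

- **(a)** $\|\Omega^TA^{1/2}x\|_2+\|x\|_2\ge\frac18\sqrt k\,\|A^{1/2}x\|_2$ for all $x$;
- **(b)** $\|K^{1/2}\Phi\|_2\le4$;
- **(c)** $\|A^{1/2}\Phi\|_F^2\le3k/2$;
- **(d)** $|g(1;S)-1|\le1/8$.

Property (a) implies $I+M\succeq kA/128$, and hence $I+kA\preceq129(I+M)$. For $\lambda\le5/4$ we have $\Theta\preceq\frac54(I+M)^{-1}$, and it follows that

$$R\preceq162K. \tag{11}$$

**Lemma 3.1.** *There is an absolute constant $C_1$ such that, if $S$ and $S'$ satisfy* (a) *and* (b) *and $3/4\le\lambda\le5/4$, then*

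$$|g(\lambda;S)-g(\lambda;S')|\le C_1k^{-3/2}\|S-S'\|_*.$$

*Proof.* Primes denote quantities that belong to $S'$. Put $\Delta=\Omega'-\Omega$ and $P=\Phi\Phi^T/k-I$. Since $g(\lambda;S)=1+\operatorname{tr}(RP)$,

$$g(\lambda;S)-g(\lambda;S')=\operatorname{tr}\big((R-R')P\big)+\frac1k\operatorname{tr}\big((\Phi-\Phi')^TR'(\Phi+\Phi')\big). \tag{12}$$

The resolvent identity $\Theta-\Theta'=\Theta(M'-M)\Theta'/\lambda$ gives

$$R-R'=\lambda^{-1}\big(R\,\Delta\,(R'\Omega')^T+(R\Omega)\,\Delta^TR'\big). \tag{13}$$

Call a matrix $X$ *$\kappa$-bounded* if $XX^T\preceq\kappa^2K$. In that case $\|X\|_2\le\kappa/\sqrt k$, and (b) shows that $\|\Phi^TX\|_2$ and $\|\Phi'^TX\|_2$ are at most $4\kappa$. If $X$ is $\kappa$-bounded and $Y$ is $\kappa'$-bounded, then

$$\|X^TPY\|_2\le17\kappa\kappa'/k. \tag{14}$$

By (11), $R$ and $R'$ are $(162/\sqrt k)$-bounded. Since $\Theta M\Theta=\lambda\Theta(I-\Theta)\preceq\lambda\Theta$, we also have $R\Omega\Omega^TR\preceq\lambda R$. Thus $R\Omega$ is $15$-bounded, and so is $R'\Omega'$.

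By (13) and (14), the first term in (12) is at most $Ck^{-3/2}\|\Delta\|_*$ in absolute value. The second is at most $k^{-1}\|R'(\Phi+\Phi')\|_2\|\Phi-\Phi'\|_*\le Ck^{-3/2}\|\Phi-\Phi'\|_*$. $\square$

**Lemma 3.2.** *For $S,S'\in\mathcal G_A$ we have $|f_A(S)-1|\le2|g(1;S)-1|\le1/4$ and*

$$|f_A(S)-f_A(S')|\le2C_1k^{-3/2}\|S-S'\|_*.$$

*Proof.* By (10) and (c), the function $\lambda-g(\lambda;S)$ has derivative at least $1/2$ on $[3/4,\infty)$. By (d), its root lies in $[3/4,5/4]$. Hence $|f_A(S)-\lambda|\le2|g(\lambda;S)-\lambda|$ for all $\lambda\ge3/4$. The choice $\lambda=1$ gives the first claim. For the second, take $\lambda=f_A(S')=g(\lambda;S')$ and apply Lemma 3.1. $\square$

Next we show that a large neighborhood of a Gaussian matrix consists of good sketches. For $0<\varepsilon<1$, distances are measured in the norm

$$\|D\|_\diamond=\max\Big\{\frac{\|D\|_2}{\sqrt k},\ \frac{\|D\|_F}{\varepsilon k}\Big\}.$$

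**Lemma 3.3.** *There is an absolute constant $c_0>0$ for which the following holds. If $G\in\mathbb R^{n\times m}$ is standard Gaussian, then with probability at least $1-3e^{-k/200}-2e^{-c\varepsilon^2k^2}$, every $S$ with $\|S-G\|_\diamond\le c_0$ belongs to $\mathcal G_A$ and satisfies $|f_A(S)-1|\le\varepsilon/4$.*

*Proof.* The statement is vacuous for $k<3$. Write $G=[G_1\ \ G_2]$. We first establish (a)–(d) for $G$ with some room to spare.

Gordon's theorem [9] states that, for a compact set $\mathcal Y$ of unit vectors and a standard Gaussian vector $z$,

$$\min_{y\in\mathcal Y}\|G_1^Ty\|_2\ge\sqrt{k-1}-\mathbb E\max_{y\in\mathcal Y}z^Ty-u$$

with probability at least $1-e^{-u^2/2}$. Let $\mathcal Y$ consist of the unit vectors $A^{1/2}x$ with $\|x\|_2\le\sqrt k/4$. The expectation is at most $\frac14\sqrt k\,\mathbb E\|A^{1/2}z\|_2\le\sqrt k/4$. With $u=\sqrt k/4$, the minimum is at least $\sqrt k/4$. By homogeneity, (a) then holds for $G$ with $1/4$ in place of $1/8$. The failure probability is at most $e^{-k/32}$.

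By [11, Proposition 10.1], $\mathbb E\|K^{1/2}G_2\|_2\le\|K^{1/2}\|_F+\sqrt k\|K^{1/2}\|_2\le2$. Gaussian concentration gives

$$\|K^{1/2}G_2\|_2\le3,\qquad \|A^{1/2}G_2\|_F\le1.1\sqrt k,$$

with failure probabilities at most $e^{-k/2}$ and $e^{-k/200}$, respectively.

Now condition on $G_1$ satisfying (a), and take $\lambda=1$. By (11) and $\operatorname{tr}(R)\le1$, both $\|R\|_2$ and $\|R\|_F^2$ are at most $162/k$. The tail bound [7, Theorem 1] reads

$$\mathbb P\Big(\Big|\tfrac1k\operatorname{tr}(G_2^TRG_2)-\operatorname{tr}(R)\Big|\ge u\Big)\le2\exp\Big(-\frac{ku^2}{4\|R\|_F^2+4u\|R\|_2}\Big).$$

Hence $|g(1;G)-1|\le\varepsilon/16$, except with probability $2e^{-c\varepsilon^2k^2}$.

Assume that all these events occur, and let $\|S-G\|_\diamond\le c_0\le1/10$. Then $\|S-G\|_2\le\sqrt k/10$, and the triangle inequality gives (a), (b) and (c) for $S$. Moreover, $\|S-G\|_*\le\sqrt{2k}\,c_0\varepsilon k$. If $c_0$ is small enough, Lemma 3.1 gives $|g(1;S)-1|\le\varepsilon/8$. Thus $S\in\mathcal G_A$, and Lemma 3.2 completes the proof. $\square$

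### 3.3 Analysis for adaptive updates

The following lemma removes the dependence between $S$ and the answers. Its proof is in Appendix A. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^{n\times m}$.

**Lemma 3.4.** *Let $S\sim\gamma$, and let $\xi_1,\dots,\xi_T$ have density $\psi_q$ with $q\ge2$, all independent. For $\sigma>0$, define $y=(y_1,\dots,y_T)$ by*

$$y_t=\varphi_t(S;y_1,\dots,y_{t-1})+\sigma\xi_t,$$

*where each $\varphi_t$ is measurable and is $\ell$-Lipschitz in $S$ with respect to the nuclear norm. Let $(\mathcal B_y)$ be a jointly measurable family of subsets of $\mathbb R^{n\times m}$, and let $\mathcal B_y^r$ be the open $r$-neighborhood of $\mathcal B_y$ in $\|\cdot\|_\diamond$. Then*

$$\mathbb P(S\in\mathcal B_y)\le\sup_{y'}\gamma(\mathcal B^r_{y'})+\bigg[\frac{C\ell q\sqrt T}{r\sigma\sqrt k}\Big(\sqrt{q+\log m}+\frac{\sqrt q}{\varepsilon}\Big)\bigg]^q.$$

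**Theorem 3.5.** *Let $0<\varepsilon<1$ and $0<\delta\le1/2$, and let $m$ be even with*

$$m\ge C\,\varepsilon^{-1}\,T^{1/4}\,(1+\varepsilon^2\log T)^{1/4}\,\log(1/\delta). \tag{15}$$

*Then, for every $n$ and every adversary, all $T$ estimates of Algorithm 3 satisfy (2) with probability at least $1-\delta$.*

*Proof.* We condition on the adversary's random numbers. We may assume that all $A_t$ are nonzero, since the zero matrix receives the exact answer. For nonzero $A$, write $\bar A=A/\operatorname{tr}(A)$. If the constant in (15) is large enough, then

$$T\big(3e^{-k/200}+2e^{-c\varepsilon^2k^2}\big)\le\delta/2. \tag{16}$$

In particular, Lemma 3.3 shows that $\mathcal G_{\bar A}$ is nonempty.

We first replace $f_{\bar A}$ by a globally Lipschitz function. Let $\varphi_A(S)$ be the logarithm of

$$\inf_{S'\in\mathcal G_{\bar A}}\big\{f_{\bar A}(S')+2C_1k^{-3/2}\|S-S'\|_*\big\},$$

after clipping this number to $[3/4,5/4]$. By Lemma 3.2, $\varphi_A=\log f_{\bar A}$ on $\mathcal G_{\bar A}$. On the whole space, $\varphi_A$ is $\ell$-Lipschitz in the nuclear norm with $\ell=3C_1k^{-3/2}$. The infimum is semialgebraic in $(A,S)$, and hence measurable.

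Consider an ideal game in which round $t$ is answered by $\operatorname{tr}(A_t)e^{y_t}$, where

$$y_t=\varphi_{A_t}(S)+\frac\varepsilon4\,\xi_t.$$

In this game, $A_t$ is a function of $y_1,\dots,y_{t-1}$. Let $\mathcal B_y$ be the set of all $S$ such that, for some $t$, either $S\notin\mathcal G_{\bar A_t}$ or $|f_{\bar A_t}(S)-1|>\varepsilon/4$. For fixed $y$ the matrices $A_t$ are fixed, so Lemma 3.3 and (16) give $\gamma(\mathcal B_y^{c_0})\le\delta/2$. Lemma 3.4, with $r=c_0$ and $\sigma=\varepsilon/4$, now yields

$$\mathbb P(S\in\mathcal B_y)\le\frac\delta2+\bigg[\frac{C_2\,q\sqrt{q+\varepsilon^2\log m}}{x^2}\bigg]^q,\qquad x:=\frac{\varepsilon m}{T^{1/4}},$$

for an absolute constant $C_2$.

We have $\varepsilon^2\log m\le x+\varepsilon^2\log T+1$. Also, (15) makes $x$ at least a large multiple of $q(1+\varepsilon^2\log T)^{1/4}$. The bracket is therefore at most $1/e$. Since $e^{-q}=\delta/4$, we conclude that $\mathbb P(S\in\mathcal B_y)\le\delta$.

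Finally, run Algorithm 3 with the same $S$ and the same $\xi_t$. If $S\notin\mathcal B_y$, induction on $t$ shows that the real and the ideal game have the same matrices and the same answers. Each ratio $a_t/\operatorname{tr}(A_t)$ then lies between $(1-\varepsilon/4)e^{-\varepsilon/4}\ge1-\varepsilon$ and $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$. $\square$

## 4 Conclusion

When the updates may depend on earlier estimates and $n\ge2m$, the streaming guarantee of Nyström++ can be extended to about $(\varepsilon m)^4$ rounds, and no memoryless estimator can go further. For fixed $\varepsilon\le1/4$, the exponent $1/4$ in the number of columns is optimal for estimators with memory as well.

Two gaps remain. The factor $(1+\varepsilon^2\log T)^{1/4}$ in (15) may be an artifact of the proof. For estimators with memory, we have only located the dependence on the tolerance between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$; the corresponding question in adaptive data analysis is studied in [10]. The constants have not been optimized, and R-Nyström++ has not been tested numerically.

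## Appendix A. Proof of Lemma 3.4

We begin with a transport inequality. Its proof uses the Föllmer process; see [15].

**Lemma A.1.** *Let $L\ge0$ be bounded and Lipschitz with $\int L\,d\gamma=1$. For every measurable set $\mathcal B$, every $r>0$ and every $q\ge1$,*

$$\int_{\mathcal B}L\,d\gamma\le\gamma(\mathcal B^r)+r^{-q}\int_{\{L>0\}}\|\nabla\log L\|_\diamond^q\,L\,d\gamma.$$

*Proof.* Assume first that $\inf L>0$. Let $(X_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^{n\times m}$ under $\mathbb P$, with filtration $(\mathcal F_s)$. Define $\mathbb Q$ by $d\mathbb Q=L(X_1)\,d\mathbb P$. By Itô's formula, the martingale $\Lambda_s=\mathbb E[L(X_1)\mid\mathcal F_s]$ satisfies $d\Lambda_s=\Lambda_s\langle v_s,dX_s\rangle$, with the bounded process

$$v_s=\frac{\mathbb E[\nabla L(X_1)\mid\mathcal F_s]}{\Lambda_s}=\mathbb E_{\mathbb Q}[\nabla\log L(X_1)\mid\mathcal F_s].$$

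Under $\mathbb Q$, the matrix $X_1$ has distribution $L\gamma$, while $G=X_1-\int_0^1v_s\,ds$ has distribution $\gamma$ by Girsanov's theorem. Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\|X_1-G\|_\diamond^q\le\mathbb E_{\mathbb Q}\|\nabla\log L(X_1)\|_\diamond^q.$$

If $X_1\in\mathcal B$, then $G\in\mathcal B^r$ or $\|X_1-G\|_\diamond\ge r$. Markov's inequality proves the claim.

For general $L$, apply this to $(L+\kappa)/(1+\kappa)$ and let $\kappa\to0$. The last integral for this density is at most the one for $L$, because $\nabla L=0$ almost everywhere on $\{L=0\}$. $\square$

*Proof of Lemma 3.4.* Given $y$, the density of $S$ with respect to $\gamma$ is proportional to

$$\prod_{t=1}^T\psi_q\Big(\frac{y_t-\varphi_t(S;y_1,\dots,y_{t-1})}\sigma\Big),$$

which is bounded and Lipschitz in $S$. The gradient of its logarithm is, almost surely,

$$Z=\frac1\sigma\sum_{t=1}^T\eta_t\,\nabla\varphi_t(S;y_1,\dots,y_{t-1}),\qquad \eta_t=-\frac{\psi_q'(\xi_t)}{\psi_q(\xi_t)}=\frac{4q\,\xi_t}{1-\xi_t^2}.$$

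Here the gradients are taken in $S$ with $y$ held fixed, and are set to zero where they do not exist. By duality, $\|\nabla\varphi_t\|_2\le\ell$. Applying Lemma A.1 for each $y$ and averaging gives

$$\mathbb P(S\in\mathcal B_y)\le\sup_{y'}\gamma(\mathcal B_{y'}^r)+r^{-q}\,\mathbb E\|Z\|_\diamond^q. \tag{17}$$

Put $I_s=\int_{-1}^1(1-x^2)^s\,dx$. From $(1-x^2)^2\ge1-2x^2$ we obtain $I_{2q}\ge I_q/\sqrt2$. Hence

$$\mathbb E|\eta_t|^q\le(4q)^q\,I_q/I_{2q}\le(5q)^q.$$

To bound $Z$ we use uniform smoothness, as in [14]. For $p\ge2$, the Ball–Carlen–Lieb inequality [3] states that

$$\Big(\tfrac12\|X+Y\|_{(p)}^p+\tfrac12\|X-Y\|_{(p)}^p\Big)^{2/p}\le\|X\|_{(p)}^2+(p-1)\|Y\|_{(p)}^2.$$

For $2\le q\le p$, it remains true if the $p$-th power mean on the left is replaced by the $q$-th power mean.

Let $Y_t$ be the $t$-th summand of $Z$, and let $Z_t=Y_1+\dots+Y_t$. Given $S,\xi_1,\dots,\xi_{t-1}$, the matrix $Z_{t-1}$ is fixed and $Y_t$ has the same distribution as $-Y_t$. The last inequality and Minkowski's inequality in $L^{q/2}$ give

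$$\big(\mathbb E\|Z_t\|_{(p)}^q\big)^{2/q}\le\big(\mathbb E\|Z_{t-1}\|_{(p)}^q\big)^{2/q}+(p-1)\big(\mathbb E\|Y_t\|_{(p)}^q\big)^{2/q}.$$

Each $Y_t$ has at most $m$ nonzero singular values. Summing over $t$, we find

$$\big(\mathbb E\|Z\|_{(p)}^q\big)^{1/q}\le5q\,m^{1/p}\sqrt{pT}\;\ell/\sigma.$$

For the spectral norm, take $p=q+\log m$, so that $m^{1/p}\le e$. For the Frobenius norm, take $p=q$ and use $\|Z\|_F\le m^{1/2-1/q}\|Z\|_{(q)}$. Together these give

$$\big(\mathbb E\|Z\|_\diamond^q\big)^{1/q}\le\frac{5q\ell\sqrt T}\sigma\Big(\frac{e\sqrt{q+\log m}}{\sqrt k}+\frac{\sqrt{2q}}{\varepsilon\sqrt k}\Big).$$

Inserting this into (17) proves the lemma. $\square$
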